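\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\A}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof of the Anytime Error Bound\\ for Good Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Good arm identification (GAI) asks for an arm whose mean lies above a known threshold, or for a declaration that there is none.
Jourdan, Delahaye-Duriez and R\'eda bounded the probability that their APGAI algorithm answers wrongly at any given time.
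We give a short, self-contained proof of this bound, with the same exponent and the same prefactor.
It uses one Gaussian mixture, Ville's inequality and an average over the arms.
We exclude only an initial range of times, in which we show that the published inequality can be false.
The method also lowers the constant in the exponent from $18$ to $4$ when no arm is good.
When some arm is good, we show that the constant $4$ cannot be improved.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a stochastic bandit, a learner draws samples one at a time from several unknown distributions, called \emph{arms}.
In \emph{pure exploration}, the samples serve only to answer a question about those distributions.
The \emph{anytime} version of the task does not tell the learner when the answer will be requested, so its current answer must be reliable at every fixed time.

The question in good arm identification (GAI) is whether some mean exceeds a threshold and, if so, which one.
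\citet{JDR26} introduced the APGAI algorithm for anytime GAI.
Their main result, Theorem~2 of their paper, states that its probability of error decays exponentially, with explicit constants.
Our purpose is to prove that theorem by a direct argument.

\subsection{Problem Statement}

There is a set $\A$ of $K$ arms and a threshold $\theta\in\R$.
Arm $a$ has a $1$-sub-Gaussian law $\nu_a$ with mean $\mu_a\neq\theta$, meaning that $\bE_{X\sim\nu_a}[e^{\lambda(X-\mu_a)}]\le e^{\lambda^2/2}$ for every $\lambda\in\R$.
It is \emph{good} if $\mu_a>\theta$ and \emph{bad} otherwise.
We write $\A_\theta$ for the set of good arms, and
\[
\Delta_a:=|\mu_a-\theta|,\qquad H_1:=\sum_{a\in\A}\Delta_a^{-2}.
\]
Let $\cF_s$ be the $\sigma$-algebra of the first $s$ rounds, including the randomness used to break ties after round $s$.
The learner picks an $\cF_s$-measurable arm $a_{s+1}$ and sees $X_{s+1}$, whose law given $\cF_s$ is $\nu_{a_{s+1}}$.
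It also holds an $\cF_s$-measurable answer $\hat a_s\in\A\cup\{\emptyset\}$.
The error event $\cE_t$ is $\{\hat a_t\neq\emptyset\}$ if $\A_\theta=\emptyset$, and $\{\hat a_t\notin\A_\theta\}$ otherwise.

\subsection{Contributions}

First, we give a short proof of the error bound of APGAI with its published constants (Theorem~\ref{thm:main}).
The whole proof is in Section~\ref{sec:proof}.
It has one lemma, which evaluates an integral, and the only result it quotes is Ville's inequality.
Second, the proof closes a gap in the published derivation of the constant for instances with good arms.
We also show that the statement needs a mild condition on the time (Proposition~\ref{prop:small}).
Third, a few more lines improve the exponent for instances without good arms by a factor $9/2$ (Proposition~\ref{prop:four}), and an example shows that the constant for instances with good arms is sharp (Proposition~\ref{prop:sharp}).
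The proof of the theorem uses none of the three propositions.

\subsection{Related Works}

The closest work is \citet{JDR26}, whose proof is the only earlier one that we know of.
We compare the two proofs in Section~\ref{sec:guarantees}.
The index used by APGAI comes from \citet{Tabata20}.
It is a signed form of the APT index of \citet{Locatelli16} for thresholding bandits.
From the analysis of APT we borrow the idea of examining a heavily sampled arm at the last time it was selected.
\citet{Ouhamma21} sharpened that analysis by combining exponential tail bounds on the sample counts of the arms.
In our normalization, they obtain the bound $2K\sqrt{et}\,e^{-t/(8H_1)}$ for APT with a modified recommendation rule.
Both results concern the classification of all the arms, under a different sampling rule.
For GAI at fixed confidence we refer to \citet{Kano19} and \citet{LiCheung26}.
The latter also discuss viewing the threshold as a noiseless extra arm, as we do below.

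Our probabilistic tools are known as well.
We use the method of mixtures \citep{Robbins70}, and we multiply supermartingales of different arms as in \citet{KK21}.
The concentration lemma of \citet{JDR26} sums Gaussian priors over a geometric grid of scales.
Lemma~\ref{lem:mix} takes their pointwise maximum instead, in the manner of \citet{Shtarkov87}.
Our averaging step is a form of the fact that $e$ times a geometric mean of arbitrarily dependent p-values is a p-value.
This fact is due to Mattner; see \citet{VW20}, who also treat weighted means.

\section{Anytime Sampling and Recommendation Rules}\label{sec:algo}

APGAI starts with one pull of every arm.
Let $N_a(s)$ be the number of pulls of $a$ in the first $s$ rounds and $\hat\mu_a(s)$ the average of the resulting observations.
For $s\ge K$, define the indices
\[
Z_a(s):=\sqrt{N_a(s)}\,\bigl(\hat\mu_a(s)-\theta\bigr)\quad\text{for }a\in\A,\qquad Z_\emptyset(s):=0 .
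\]
The two rules of APGAI can then be written as
\begin{equation}\label{eq:rules}
a_{s+1}\in\operatorname*{arg\,max}_{a\in\A}Z_a(s),\qquad
\hat a_s\in\operatorname*{arg\,max}_{a\in\A\cup\{\emptyset\}}Z_a(s).
\end{equation}
A tie with $\emptyset$ is resolved in favor of $\emptyset$.
Our results hold however the other ties are broken.

\section{Guarantees on the Probability of Error}\label{sec:guarantees}

Theorem~\ref{thm:main} is the anytime bound of \citet{JDR26}.
Let
\[
p(x):=x-\tfrac12\log x,\qquad x_{\min}:=\frac{1}{2eK^2\log^2(e^2t)} .
\]

\begin{theorem}\label{thm:main}
Let $\alpha=9$ if $\A_\theta=\emptyset$ and $\alpha=2$ otherwise.
For every $t>K$ and every $x$ with $x_{\min}\le x\le (t-K)/(2\alpha H_1)$, APGAI satisfies
\begin{equation}\label{eq:main}
\bP(\cE_t)\le Ke\sqrt2\,\log(e^2t)\,\exp(-p(x)).
\end{equation}
\end{theorem}

\noindent\textit{Comparison with the published statement.}
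The published bound is \eqref{eq:main} at the point
\[
x_t:=\frac{t-K-2|\A_\theta|}{2\alpha H_1},
\]
and it is asserted whenever $x_t>0$.
Theorem~\ref{thm:main} gives it whenever $x_t\ge x_{\min}$.
Some condition of this kind is necessary, because $e^{-p(x)}=\sqrt x\,e^{-x}$ vanishes as $x\to0$.
Without one, the error at a fixed time would tend to zero as all the means approach $\theta$.
Our condition is the right one up to an absolute factor.

\begin{proposition}\label{prop:small}
For all $K\ge1$ and $t\ge6K$, there is a Gaussian instance with $x_t\ge x_{\min}/300$ on which \eqref{eq:main} is false at $x=x_t$.
\end{proposition}

For a statement valid at all $t>K+2|\A_\theta|$, one can read $p(x_t)$ as $p(\max\{x_t,1/2\})$.
This version follows from Theorem~\ref{thm:main}, since the right-hand side of \eqref{eq:main} exceeds $1$ at $x=1/2$.

\medskip\noindent\textit{Comparison with the published proof.}
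\citet[Appendix~B]{JDR26} work on an event where every empirical mean stays within a confidence radius.
They follow a set of undersampled arms through ten lemmas, two of which split into three cases according to the largest empirical mean.
The radius comes from a peeling argument, and it is converted into a probability by inverting an expression in the Lambert $W$ function.
We need none of these steps, since we compare two indices at a single time.

That comparison is also what yields $\alpha=2$.
In their Appendix~B.2, the count of a bad arm is claimed to be at most $2\tilde f_1/\Delta_a^2$, where $\tilde f_1$ is their concentration threshold.
Case~2 of the proof of this claim obtains only $8\tilde f_1/\Delta_a^2$, so the argument as printed does not reach $\alpha=2$.
The loss comes from bounding the deviations of two arms separately, whereas we bound their sum.

\subsection{Sharp Constant in the Exponent}

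With one stopping time added to the proof, both kinds of instances have the same bound.

\begin{proposition}\label{prop:four}
Theorem~\ref{thm:main} also holds with $\alpha=2$ when $\A_\theta=\emptyset$.
\end{proposition}

\begin{proposition}\label{prop:sharp}
Let $D>0$, $K=2$, $\nu_1=\cN(\theta+D,1)$ and $\nu_2=\cN(\theta-2,1)$.
Then APGAI satisfies $\limsup_{t\to\infty}t^{-1}\log(1/\bP(\cE_t))\le1$.
\end{proposition}

On these instances $4H_1=1+4/D^2$, which tends to $1$ as $D\to\infty$.
Hence no $\alpha<2$ is valid for all instances with good arms.
The three propositions are proved in Appendix~\ref{app:complements}.

\section{Analysis of APGAI: Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\textit{Proof strategy.}
If the answer at time $t$ is wrong and arm $a$ has many samples, then the noise has outweighed the gap of $a$ in one of the comparisons \eqref{eq:rules}.
This forces a supermartingale to be large, which is unlikely.

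For $x_{\min}\le x\le1/2$, the right-hand side of \eqref{eq:main} is at least $Ke\sqrt2\log(e^2t)\sqrt{x_{\min}}\,e^{-1/2}=1$.
We may therefore assume $x>1/2$ and set
\[
\kappa:=1-\frac1{2x}\in(0,1),\qquad C:=\sqrt{2x}\left(1+\frac{\log t}{\sqrt{2\pi e}}\right)\ge1 .
\]
We will show that
\begin{equation}\label{eq:goal}
\bP(\cE_t)\le KCe^{1-\kappa x}=Ke\sqrt2\left(\sqrt e+\frac{\log t}{\sqrt{2\pi}}\right)\sqrt x\,e^{-x}.
\end{equation}
This implies \eqref{eq:main}, because the bracket is at most $2+\log t$.

\begin{lemma}\label{lem:mix}
There is a function $f\ge0$ with $\int_\R f=C$ such that, for all $n\in[1,t]$ and $y\in\R$,
\[
\int_\R f(\lambda)\,e^{\lambda y-\lambda^2n/2}\dd\lambda\ \ge\ e^{\kappa y^2/(2n)} .
\]
\end{lemma}

\begin{proof}
Let $\gamma:=1/\kappa-1$.
For a single $n$, the Gaussian integral shows that equality holds for $f_n(\lambda):=\sqrt{n/(2\pi\kappa)}\,e^{-\gamma n\lambda^2/2}$.
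Take $f:=\max_{n\in[1,t]}f_n$.
Since $\kappa\gamma=1/(2x)$, the substitution $\eta=\sqrt\gamma\,\lambda$ gives
\[
\int_\R f=\sqrt{\frac{2x}{2\pi}}\int_\R\max_{n\in[1,t]}\sqrt n\,e^{-n\eta^2/2}\dd\eta .
\]
The maximum is at $n=t$ when $|\eta|\le t^{-1/2}$, and at $n=1$ when $|\eta|\ge1$.
After rescaling the first, these two ranges together contribute $\int_\R e^{-\eta^2/2}\dd\eta=\sqrt{2\pi}$.
In between, the maximum is at $n=\eta^{-2}$ and equals $1/(\sqrt e\,|\eta|)$, which contributes $(\log t)/\sqrt e$.
\end{proof}

\noindent\textit{Supermartingales.}
Let $\sigma_a=1$ if $a$ is bad and $\sigma_a=-1$ if $a$ is good.
We measure the noise of each arm in the direction of the threshold:
\[
S_a(s):=\sigma_a\sum_{r\le s}\ind(a_r=a)(X_r-\mu_a),\qquad \xi_a(s):=\frac{S_a(s)}{\sqrt{N_a(s)}},\qquad \xi_\emptyset(s):=0 .
\]
At every time $s\ge K$ we then have
\begin{equation}\label{eq:index}
Z_a=\xi_a-\Delta_a\sqrt{N_a}\quad\text{if $a$ is bad},\qquad
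Z_a=\Delta_a\sqrt{N_a}-\xi_a\quad\text{if $a$ is good}.
\end{equation}
By sub-Gaussianity, $L_a^\lambda(s):=\exp(\lambda S_a(s)-\lambda^2N_a(s)/2)$ is a supermartingale with $L_a^\lambda(0)=1$.
So is $L_a^\lambda L_b^{\lambda'}$ for $a\ne b$, since at most one factor moves in each round.
Define
\[
M_b(s):=\int_\R f(\lambda)L_b^\lambda(s)\dd\lambda\quad\text{for }b\in\A,\qquad M_\emptyset(s):=1 .
\]
By Tonelli's theorem, $M_b$ and $L_a^\lambda M_b$ (for $a\ne b$) are supermartingales with initial value at most $C$.
Lemma~\ref{lem:mix} gives
\begin{equation}\label{eq:M}
M_b(s)\ge e^{\kappa\xi_b(s)^2/2}\qquad\text{for } b\in\A\cup\{\emptyset\}\text{ and }K\le s\le t .
\end{equation}
Ville's inequality \citep{Ville39} states that a nonnegative supermartingale $M$ satisfies $\bP(\exists s:\,M(s)\ge c)\le\bE[M(0)]/c$ for all $c>0$.

\medskip\noindent\textit{Sample counts.}
Let $Y_a:=\Delta_a^2(N_a(t)-1)/(2\alpha)$ and $w_a:=\Delta_a^{-2}/H_1$.
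The weights $w_a$ sum to one and the counts $N_a(t)$ sum to $t$, so
\begin{equation}\label{eq:avg}
\sum_{a\in\A}w_aY_a=\frac{t-K}{2\alpha H_1}\ge x .
\end{equation}
If $Y_a>0$, let $s_a\in[K,t-1]$ be the last time $s<t$ with $a_{s+1}=a$.
At time $s_a$, arm $a$ has $N_a(t)-1$ samples and the largest index among the arms.

\subsection{Instances without a Good Arm}

Here $\alpha=9$.
By \eqref{eq:avg}, some arm $a$ has $Y_a\ge x$; put $s=s_a$.
On $\cE_t$, the answer $b=\hat a_t$ is a bad arm with $Z_b(t)>0$.
Thus $\Delta_b\sqrt{N_b(s)}\le\Delta_b\sqrt{N_b(t)}\le\xi_b(t)$.
Since $Z_a(s)\ge Z_b(s)$, \eqref{eq:index} gives
\[
3\sqrt{2x}\le\Delta_a\sqrt{N_a(s)}\le\xi_a(s)-\xi_b(s)+\Delta_b\sqrt{N_b(s)}\le\xi_a(s)-\xi_b(s)+\xi_b(t).
\]
One of the last three terms is at least $\sqrt{2x}$.
By \eqref{eq:M}, the supermartingale $\sum_{c\in\A}M_c$ therefore reaches $e^{\kappa x}$.
Ville's inequality yields $\bP(\cE_t)\le KCe^{-\kappa x}$, which implies \eqref{eq:goal}.

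\subsection{Instances with a Good Arm}\label{sec:good}

Here $\alpha=2$.
Fix an arm $a$.
On $\cE_t\cap\{Y_a>0\}$, there are $s\in\{s_a,t\}$ and $b\in\A\cup\{\emptyset\}$ with $b\ne a$ such that
\begin{equation}\label{eq:pair}
\xi_a(s)+\xi_b(s)\ge\Delta_a\sqrt{N_a(s)} .
\end{equation}
This follows from \eqref{eq:rules} and \eqref{eq:index}:
\begin{itemize}
\item If $a$ is bad, take $s=s_a$ and any good arm $b$. Then $Z_a(s)\ge Z_b(s)\ge-\xi_b(s)$.
\item If $a$ is good, take $s=t$ and $b=\hat a_t$, which is bad or $\emptyset$. Then $Z_a(s)\le Z_b(s)\le\xi_b(s)$.
\end{itemize}
Write $L:=L_a^{\kappa\Delta_a/2}$ and $v:=\Delta_a\sqrt{N_a(s)}/2$, so that $\log L(s)=\kappa v\xi_a(s)-\kappa^2v^2/2$ and $v^2\ge Y_a$.
For any real $y$, the inequalities $\kappa^2\le\kappa$ and $y^2/2\ge vy-v^2/2$ show that
\begin{equation}\label{eq:key}
\xi_a(s)+y\ge2v\quad\Longrightarrow\quad
\log L(s)+\frac{\kappa y^2}{2}\ \ge\ \kappa v\bigl(\xi_a(s)+y\bigr)-\kappa v^2\ \ge\ \kappa Y_a .
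\end{equation}
Take $y=\xi_b(s)$.
By \eqref{eq:pair} and \eqref{eq:M}, the supermartingale $L\sum_{c\in(\A\cup\{\emptyset\})\setminus\{a\}}M_c$ reaches $e^{\kappa Y_a}$.
Its initial value is at most $KC$, so Ville's inequality gives, for $u\ge0$,
\begin{equation}\label{eq:tail}
\bP(\cE_t,\ \kappa Y_a>u)\le KCe^{-u}.
\end{equation}
This also holds for $u<0$, because $KC\ge1$.

It remains to average over $a$.
By \eqref{eq:avg}, we have $1\le\sum_aw_a(\kappa Y_a-\kappa x+1)_+$.
Multiplying by $\ind(\cE_t)$ and taking expectations,
\[
\bP(\cE_t)\le\sum_{a\in\A}w_a\int_{\kappa x-1}^\infty\bP(\cE_t,\ \kappa Y_a>u)\dd u\le KCe^{1-\kappa x}.
\]
This is \eqref{eq:goal}, and Theorem~\ref{thm:main} is proved. \qed

\section{Perspectives}

The error bound of APGAI follows from the two maximizations in \eqref{eq:rules} and the fact that the counts sum to $t$.
The exponent $t/(4H_1)$ holds on every instance, and the factor $4$ is the best possible uniformly over instances.
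On a particular instance the error may decay faster.
\citet{JDR26} conjecture an improvement over $H_1$ in the presence of good arms, and we do not determine the exponent instance by instance.
Nor have we revisited their bounds on sample complexity.

\appendix

\section{Proofs of the Complementary Results}\label{app:complements}

\subsection{Small Times: Proof of Proposition~\ref{prop:small}}

Let $\ell:=\log(e^2t)\ge2$ and $\varepsilon:=1/(8\ell\sqrt{Kt})$.
Let $\nu^\pm$ be the instance in which all the arms have law $\cN(\theta\pm\varepsilon,1)$.
The Kullback--Leibler divergence between the two laws of the first $t$ rounds is $2t\varepsilon^2$.
By Pinsker's inequality, their total variation distance is at most $\varepsilon\sqrt t\le1/16$.
The two instances have no correct answer in common, so $\bP(\cE_t)\ge15/32$ on one of them.

Both have $H_1=K/\varepsilon^2$.
Hence $K^2\ell^2x_t$ equals $(1-3K/t)/256$ on $\nu^+$ and $(1-K/t)/1152$ on $\nu^-$.
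Both values lie in $[1/1400,1/256]$.
It follows that $x_t\ge x_{\min}/300$, and that the right-hand side of \eqref{eq:main} at $x=x_t$ is at most $e\sqrt2/16<1/4$. \qed

\subsection{Improved Exponent: Proof of Proposition~\ref{prop:four}}

We keep the notation of Section~\ref{sec:proof}, with $\alpha=2$ and all arms bad.
The averaging step of Section~\ref{sec:good} needs only \eqref{eq:tail}.
It is thus enough to show that, for all $a,b\in\A$ and $u\ge0$, the event $B:=\{\hat a_t=b,\ \kappa Y_a>u\}$ has probability at most $Ce^{-u}$.
As before, let $L=L_a^{\kappa\Delta_a/2}$.

Suppose that $b=a$.
On $B$ we have $Z_a(t)>0$, so \eqref{eq:key} applies with $s=t$ and $y=0$.
It gives $L(t)\ge e^u$, and Ville's inequality concludes.

Suppose that $b\ne a$.
On $B$ we have $Z_a(s_a)\ge Z_b(s_a)$, so \eqref{eq:key} applies with $s=s_a$ and $y=-Z_b(s_a)$.
Therefore the stopping time
\[
\tau:=\inf\bigl\{s\ge K:\ L(s)\,e^{\kappa Z_b(s)^2/2}\ge e^u\bigr\}
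\]
is at most $t$ on $B$.
Let $T:=S_b-\Delta_bN_b=\sqrt{N_b}\,Z_b$ and $G:=L_b^{\Delta_b}=\exp(\Delta_bT+\Delta_b^2N_b/2)$.
On $B$ we have $T(t)>0$, hence $G(t)\ge1$.
Since $L_b^{\lambda+\Delta_b}=G\,e^{\lambda T-\lambda^2N_b/2}$, Lemma~\ref{lem:mix} gives, at all times in $[K,t]$,
\[
R:=L\int_\R f(\lambda)L_b^{\lambda+\Delta_b}\dd\lambda\ \ge\ G\,L\,e^{\kappa Z_b^2/2}.
\]
Both $G$ and $R$ are nonnegative supermartingales, and $R(0)=C$.
Optional stopping, applied to each in turn, yields
\[
\bP(B)\le\bE[\ind(\tau\le t)G(t)]\le\bE[\ind(\tau\le t)G(\tau)]\le e^{-u}\,\bE[\ind(\tau\le t)R(\tau)]\le Ce^{-u}.
\]
This completes the proof. \qed

\subsection{Lower Bound: Proof of Proposition~\ref{prop:sharp}}

Take $\theta=0$, fix $\varepsilon>0$, and draw the observations of both arms in advance.
Let $T_n$ be the sum of the first $n$ observations of arm~$2$.
Let $B_1$ be the event that the first observation of arm~$1$ is less than $-(1+\varepsilon)\sqrt t$.
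Let $B_2$ be the event that $|T_n+n|\le\varepsilon\sqrt{nt}$ for all $n\le t$.
On $B_2$, the index of arm~$2$ is at least $-(1+\varepsilon)\sqrt t$ up to time $t$.
So on $B_1\cap B_2$, arm~$1$ is neither pulled again nor recommended by time $t$, and $\cE_t$ occurs.

The two events are independent, and $\bP(B_1)=\exp(-(1+\varepsilon)^2t/2+o(t))$.
If arm~$2$ had law $\cN(-1,1)$, then $B_2$ would have probability at least $1-2te^{-\varepsilon^2t/2}$.
The likelihood ratio of $\cN(-2,1)^{\otimes t}$ to $\cN(-1,1)^{\otimes t}$ is $e^{-(T_t+t)-t/2}$, which is at least $e^{-(1/2+\varepsilon)t}$ on $B_2$.
Thus $\bP(B_2)\ge(1-o(1))\,e^{-(1/2+\varepsilon)t}$, and
\[
\limsup_{t\to\infty}\frac1t\log\frac1{\bP(\cE_t)}\le\frac{(1+\varepsilon)^2}{2}+\frac12+\varepsilon .
\]
The claim follows as $\varepsilon\to0$. \qed

\end{document}
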